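# The Critical Width for Per-Point Convergence of Gradient Flow: From Nearly Linear to Quadratic via Readout Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds [2026] trains the layer $\mathbf W$ of a network $f_3(\mathbf W f_1(\mathbf a))$ and conjectures that the error of each data point $d$ decays at its own sensitivity $\alpha_d$. We determine the width that guarantees this. Our setting is gradient flow on $D$ independent, uniformly random unit vectors in $\mathbb R^M$, with a fixed readout $f_3$ whose sensitivity varies by at most a constant factor. We ask that every error follow its predicted curve, at all times, to within a vanishing fraction of the largest initial error.

Let $B$ be the curvature of $f_3$ times the largest initial error, divided by the least sensitivity. In the worst case over readouts, targets and data-independent initializations with $B\le\beta\log D$, the critical width is $D^{1+\min(\beta,1)+o(1)}$.

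A single two-input log-sum-exp unit already needs quadratic width. For $D^{1+\Omega(1)}\le M\le D^2$, small Gaussian initialization and targets of size $\Theta(\log D)$, one point's error *grows* by a factor $\Theta(D/\sqrt M)$ while the total error decreases. With a slightly modified readout, $(1-o(1))m$ errors grow by a factor $\Omega(D/\sqrt{Mm})$, for any $m\le D^2/M$. Both factors are optimal. In particular, the coupling hypothesis proposed by Edmonds is false for arbitrary readouts.

## 1 Introduction

A falling training loss says little about any one example. If the data representations are orthogonal, each point trains as though it were alone. Random representations in $M\gg D$ dimensions are nearly orthogonal, so one expects nearly the same behavior. We show that a nonlinear readout can defeat this expectation all the way up to $M\approx D^2$, even though it is fixed before the data are drawn.

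**Previous Methods:** Edmonds [2026] splits the update of the error $e_d$ into a signal $\alpha_de_d$ and a noise $\xi_d$ from the other points. For arbitrary readouts he treats the noise in two ways.

- His Theorem 2.3 adds the noise terms in absolute value. It needs $M\gtrsim D^2$ and covers one iteration.
- His Theorem 2.4 and Corollary 3 assume that the terms cancel like a random walk. This *coupling hypothesis* would give per-point rates, in our sense, as soon as $M\gg D$.

His Open Problems 2 and 3 ask for per-point rates along the whole trajectory and for a derivation of the hypothesis.

**Our results**, for gradient flow in the random model of Section 5, are:

- **Sufficient Widths:** The per-point rates persist throughout training if $M\gg D^2$, or if $M\ge De^B\log^6D$.
- **Necessary Widths:** The exponent of the smaller of these two widths is optimal. Below it, some errors can grow by a power of $D$.
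- **Size of the Failure:** For $D^{1+\Omega(1)}\le M=o(D^2)$, the worst-case number of points whose error doubles is $\Theta(D^2/M)$, when all initial errors are comparable.
- **The Noise Need Not Cancel:** The coupling hypothesis can fail by a factor $\Omega(\sqrt D)$, the most that Cauchy–Schwarz permits.

All our examples start from small or zero weights and use targets of size $\Theta(\log D)$.

## 2 Paper Organization

- **Introduction:** Notation (S3); Table of Results (S4); Model (S5); Related Work (S6).
- **Part I (Widths That Suffice):** Arbitrary curvature (S7); bounded curvature (S8).
- **Part II (Widths That Do Not):** The common mechanism (S9–11); the two examples (S12–13); consequences (S14).
- **Part III (Conclusions).**

## 3 Notation

| Entity | Symbol |
|---|---|
| Data representations and Gram matrix | $\mathbf x_d\in\mathbb R^M$, $\ \mathbf K=\mathbf X^T\mathbf X$ |
| Pre-activation and error | $\mathbf z_d=\mathbf W\mathbf x_d\in\mathbb R^{M'}$, $\ e_d=f_3(\mathbf z_d)-y_d$ |
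| Gradient and sensitivity | $\mathbf g_d=\nabla f_3(\mathbf z_d)$, $\ \alpha_d=\Vert\mathbf g_d\Vert^2$ |
| Push exerted by point $d$ | $\Phi_d=-e_d\mathbf g_d$ |
| Force on $d$ from the other points | $F_d=\sum_{j\ne d}K_{dj}\Phi_j$ |
| Noise and accumulated force | $\xi_d=-\mathbf g_d\cdot F_d$, $\ N_d=\int_0^\infty\Vert F_d\Vert\,dt$ |
| Logarithm | $\ell=\log D$ |

The matrices $\mathbf Z,\Phi,F$ have one row per data point. The norm $\|\cdot\|$ is Euclidean or Frobenius. The notation $\tilde O$ hides powers of $\ell$, and "whp" means with probability $1-o(1)$ as $D\to\infty$.

## 4 Our Table of Results

The lower bounds assume $D^{1+\Omega(1)}\le M=o(D^2)$.

| Question | Upper bound | Lower bound |
|---|---|---|
| Critical width, any curvature | $M\gg D^2$ suffices (Thm 1.1) | $M=o(D^2)$ does not (Thm 2.1) |
| Critical width $D^\mu$, for $B\le\beta\log D$ | $\mu>1+\min(\beta,1)$ suffices (Thm 1) | $\mu<1+\min(\beta,1)$ does not (Thm 2.3) |
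| $m$-th largest deviation, $m=o(D^2/M)$ | $O(D/\sqrt{Mm})$ (Thm 1.1) | $\Omega(D/\sqrt{Mm})$ (Thm 2.2) |
| Violation of the coupling hypothesis | $O(\sqrt D)$ (S14) | $\Omega(\sqrt D)$ (Thm 2.4) |

## 5 The Model

**Data:** The representations $\mathbf x_d=f_1(\mathbf a_d)$ are independent and uniform on the unit sphere of $\mathbb R^M$, as in the simulations of Edmonds [2026]. The readout and targets are fixed in advance, and $\mathbf W_0$ is independent of the data. We write $Y$ for a deterministic number with $\max_d|e_d(0)|\le Y$ whp.

**Readout:** The function $f_3:\mathbb R^{M'}\to\mathbb R$ is $C^2$ and *steep*:
$$0<\alpha_{\min}\le\|\nabla f_3\|^2\le A\alpha_{\min}\quad\text{everywhere},$$
where $A$ is a constant. The width $M'$ is arbitrary. If $\|\nabla^2f_3\|_{\rm op}\le\kappa$ everywhere, we set
$$B=\kappa Y/\alpha_{\min}.$$

**Training:** We use the gradient flow $\dot{\mathbf W}=-\frac12\nabla_{\mathbf W}\sum_de_d^2=\sum_d\Phi_d\mathbf x_d^T$. Thus
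$$\dot{\mathbf Z}=\mathbf K\Phi,\qquad \dot{\mathbf z}_d=\Phi_d+F_d,\qquad \dot e_d=-\alpha_de_d-\xi_d. \tag{1}$$

**Definition 1 (Per-Point Law).** The *deviation* of point $d$ is
$$\mathrm{dev}_d=\frac1Y\sup_{t\ge0}\Big|e_d(t)-e_d(0)\exp\Big(-\int_0^t\alpha_d(s)\,ds\Big)\Big|.$$
The *per-point law* holds if $\max_d\mathrm{dev}_d=o(1)$ whp.

**Two Standard Facts:**

- There are absolute constants $C_0\ge1$ and $c_0>0$ such that, for $M\ge D$, with probability at least $1-2e^{-c_0D}$,
$$\|\mathbf K-\mathbf I\|_{\rm op}\le\varepsilon:=C_0\sqrt{D/M} \tag{2}$$
[Vershynin, 2012, Theorem 5.58]. We assume $\varepsilon\le\frac12$ and work on this event.
- An $L$-Lipschitz function of a uniform unit vector in $\mathbb R^M$ exceeds its mean by $sL/\sqrt M$ with probability at most $2e^{-c_0s^2}$ [Vershynin, 2018, Theorem 5.1.4].

## 6 Related Work

**Nearly Orthogonal Data:** Boursier et al. [2022] analyze shallow ReLU networks on exactly orthogonal inputs. Frei et al. [2023] control the ratios between per-example losses under a condition that, for isotropic data, asks for dimension about $D^2$. Dana et al. [2025] prove convergence of shallow ReLU networks in dimension $\Omega(D^2)$ and ask whether order $D$ is enough.

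**Our Contribution:** For per-point control over all steep readouts, the quadratic threshold is necessary. We do not settle the corresponding questions for the architectures and losses of those papers.

**Entrywise Dynamics:** Comparing a trajectory with one that omits a data point is the leave-one-out method. Ma et al. [2020] use it for nonconvex gradient descent, and Han [2024] develops it for general first-order methods. Celentano et al. [2025] use an explosive iteration to show that general state-evolution bounds must deteriorate exponentially with time.

**Our Contribution:** Section 8 applies this known method while keeping the exact exponent $B$. Part II shows that this exponent is attained by a gradient flow whose loss decays exponentially.

**Small Initialization and Outliers:** Early training from small weights resembles a power iteration [Stöger and Soltanolkotabi, 2021], and one large label can capture the leading eigenvector of a spectral method [Chen and Candès, 2017]. Rosenfeld and Risteski [2024] observe loss spikes on groups of outliers with opposing features. Aggregating many weak correlations through their signs is familiar from adaptive data analysis [Blum and Hardt, 2015].

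**Our Contribution:** Our construction draws on these ideas. We prove that gradient flow performs the aggregation by itself, on isotropic data, and that it reaches the largest possible effect.

# Part I: Widths That Suffice

The first bound limits the total interference among the points. The second limits how strongly the other points can react to any one of them.

**Theorem 1 (Sufficient Widths).** In the model of Section 5, whp:

1. **Arbitrary Curvature:** $\sum_d\mathrm{dev}_d^2=O(D^2/M)$. Hence the $m$-th largest deviation is $O(D/\sqrt{Mm})$, and the per-point law holds if $M/D^2\to\infty$.
2. **Bounded Curvature:** If $M\ge De^B\ell^6$, then $\max_d\mathrm{dev}_d=O(\ell^{-5/2})$.

## 7 Arbitrary Curvature

*Proof of Theorem 1.1.* Variation of constants in (1) gives, for $s\le t$,
$$\Big|e_d(t)-e_d(s)e^{-\int_s^t\alpha_d}\Big|\le\sqrt{A\alpha_{\min}}\int_s^t\|F_d\|. \tag{3}$$
Next, $\frac d{dt}\|\mathbf e\|^2=-2\langle\Phi,\mathbf K\Phi\rangle\le-\alpha_{\min}\|\mathbf e\|^2$, and $\|F\|\le\varepsilon\|\Phi\|\le\varepsilon\sqrt{A\alpha_{\min}}\|\mathbf e\|$. By Minkowski's inequality,
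$$\|\mathbf e(t)\|\le\sqrt D\,Ye^{-\alpha_{\min}t/2},\qquad \|N\|\le2\varepsilon Y\sqrt{AD/\alpha_{\min}}. \tag{4}$$
Together, (3) and (4) give $\sum_d\mathrm{dev}_d^2\le4A^2\varepsilon^2D$. $\square$

## 8 Bounded Curvature

*Proof of Theorem 1.2.*

**Step 0: Normalize.** Dividing $f_3$ and the targets by $\sqrt{\alpha_{\min}}$ rescales time and preserves $B$ and the deviations. So take $\alpha_{\min}=1$. If $B>\ell$, then $M\ge D^2\ell^6$ and Theorem 1.1 suffices. Assume $B\le\ell$, which gives $\varepsilon B\le1$.

Put $T=2\ell$. By (4), after time $T$ both terms in Definition 1 are at most $Y/\sqrt D$ in absolute value. We therefore consider only $[0,T]$.

**Step 1: Clip the errors.** Let $\bar e(t)=Y(e^{-t}+\ell^{-2})$, so that $\int_0^T\bar e=O(Y)$ and $\kappa\int_0^T\bar e\le B+2$. Until Step 4, we use the modified pushes $\Phi_j=-\tilde e_j\mathbf g_j$, where $\tilde e_j$ is $e_j$ clipped to $[-\bar e,\bar e]$.

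Compare two positions $\mathbf z,\mathbf z'$ of one point. By Taylor's theorem, both $\mathbf g\cdot(\mathbf z-\mathbf z')$ and $\mathbf g'\cdot(\mathbf z-\mathbf z')$ are within $\frac\kappa2\|\mathbf z-\mathbf z'\|^2$ of $e-e'$. Clipping is monotone, so $(\tilde e-\tilde e')(e-e')\ge0$. It is also 1-Lipschitz. Hence
$$(\Phi-\Phi')\cdot(\mathbf z-\mathbf z')\le\kappa\bar e\|\mathbf z-\mathbf z'\|^2,\qquad \|\Phi-\Phi'\|\le(A+\kappa\bar e)\|\mathbf z-\mathbf z'\|. \tag{5}$$

**Step 2: Remove one point.** Fix $d$. Primes now denote the clipped flow from $\mathbf W_0$ without point $d$, whose Gram matrix is $\mathbf K'$. Let $\Delta$ have rows $\mathbf z_j-\mathbf z_j'$ for $j\neq d$, and let $\mathbf k=(K_{jd})_{j\ne d}$. Then $\|\mathbf k\|\le\varepsilon$ and
$$\dot\Delta=\mathbf K'(\Phi_{-d}-\Phi')+\mathbf k\Phi_d^T,\qquad\Delta(0)=0.$$
For $n=\langle\Delta,\mathbf K'^{-1}\Delta\rangle^{1/2}$, the first inequality in (5) gives
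$$\dot n\le(1+\varepsilon)\kappa\bar e\,n+O(\varepsilon\bar e).$$
By Gronwall's inequality, $\|\Delta\|=O(\varepsilon Ye^B)$ on $[0,T]$.

**Step 3: Bound the force on $d$.** We have
$$F_d=(\Phi_{-d}-\Phi')^T\mathbf k+\dot{\mathbf W}'\mathbf x_d.$$
By (5) and Step 2, the norm of the first term has integral $O(\varepsilon^2Ye^B\ell)=O(Y\ell^{-5})$.

The function $\mathbf x\mapsto\int_0^T\|\dot{\mathbf W}'\mathbf x\|$ is independent of $\mathbf x_d$. Its Lipschitz constant is at most $L=\int_0^T\|\dot{\mathbf W}'\|$, and its mean on the sphere is at most $L/\sqrt M$. On the event (2), $L=O(Y\sqrt D)$. Concentration and a union bound over $d$ show that the second term contributes $O(Y\sqrt{D\ell/M})$. So whp
$$\int_0^T\|F_d\|=O(Y\ell^{-5/2})\quad\text{for every }d.$$

**Step 4: The clipping never acts.** The clipped and true flows agree until some $|e_d|$ reaches $\bar e$. Up to that time, (3) gives $|e_d(t)|\le Ye^{-t}+O(Y\ell^{-5/2})<\bar e(t)$. So the flows agree on $[0,T]$, and (3) proves the claim. $\square$

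# Part II: Widths That Do Not

Fix a smooth function $\psi\ge0$ that is supported in $[-2,-1]$, is not identically zero, and has $|\psi|,|\psi'|,|\psi''|\le1$. For $0\le\theta\le\frac1{10}$, define the readout
$$f_\theta(u,v)=u+\log\cosh v+\theta\psi(u)\sin v.$$
Its sensitivity lies in $[(1-\theta)^2,\,2(1+\theta)^2]$, so $A=3$ works. Its curvature is at most $1+2\theta$.

We split the data into a few *leaders* and many *followers*. Training then has three phases.

- **Seeding:** The leaders are the first to move in the $v$ direction. This gives each follower a tiny $v$-coordinate, proportional to its inner product with the sum of the leaders.
- **Amplification:** As a follower reduces its own error, its $v$-coordinate grows exponentially. The slope $\tanh v$ then records the sign of that inner product.
- **Return:** The followers' pushes reach the leaders through the same inner products. The signs are now correlated, so the terms add up.

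**Theorem 2 (Necessary Widths).** Fix $0<\gamma\le1$. In items 1, 2 and 4, let $D^{1+\gamma}\le M\le D^2$. Below, $T$ is a constant.

1. **One Log-Sum-Exp Unit:** Let $f_3(z_1,z_2)=\log\frac{e^{z_1}+e^{z_2}}2$, whose sensitivity lies in $[\frac12,1]$. Let $\mathbf W_0$ have independent centered Gaussian entries of standard deviation $D^{-4}$. Take $y_1=8\log D$ and all other targets $4\log D$. Then whp
$$\max_{t\le T}|e_1(t)|=\Theta\big(D/\sqrt M\big)\,|e_1(0)|.$$
2. **Many Points:** Fix $0<\theta\le\frac1{10}$ and $\iota>0$, and let $f_3=f_\theta$. Suppose that
$$1\le m\le D^2/M,\qquad (1+\iota)\log\sqrt{M/m}\le h=O(\log D),\qquad \|\mathbf W_0\|\le1/D.$$
Give $m$ points the target $-h$ and the rest the target $h$. Then whp all but $o(m)$ of those $m$ points satisfy
$$\max_{t\le T}|e_i(t)|=\Omega\big(D/\sqrt{Mm}\big)\,|e_i(0)|,$$
with a constant independent of $m$.
3. **Critical Exponent:** Fix $\beta>0$ and $\mu>1$, and let $M=\lceil D^\mu\rceil$.
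   - If $\mu>1+\min(\beta,1)$, the per-point law holds whenever $B\le\beta\log D$.
   - If $\mu<1+\min(\beta,1)$, fix any $0<\phi<\min(1+\beta-\mu,\,1-\mu/2)$. There is an instance with $A=3$, $\mathbf W_0=\mathbf 0$, equal initial errors $|e_d(0)|$ and $B\le\beta\log D$ in which whp some error grows by a factor $\Omega(D^\phi)$.
4. **Coupling Hypothesis:** In item 1 with $M=o(D^2)$, whp there is a time at which
$$|\xi_1|\ge\Omega(\sqrt D)\cdot\Big(\frac DM\,\alpha_1\cdot\frac1D\sum_j\alpha_je_j^2\Big)^{1/2}.$$
The hypothesis of Edmonds for arbitrary readouts says that $|\xi_1|$ is at most the second factor.

## 9 Setup and Random Structure

Sections 9–11 treat both examples together.

The readout is $f_\theta$, and $h=\Theta(\ell)$. The set $S$ of $m\le D^2/M$ leaders has a common target, either $-h$ or $2h$. The set $H$ of followers has target $h$. Initially $\|\mathbf Z(0)\|=O(1/D)$. Write $\mathbf z_d=(u_d,v_d)$ and $r_d=-e_d$.

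| Entity | Definition |
|---|---|
| Followers' inner products with the leaders' sum | $\mathbf q=\mathbf K_{HS}\mathbf 1$ |
| Their typical size | $\bar q=\sqrt{m/M}$ |
| Growth factor to be proved | $Q=D/\sqrt{Mm}\ge1$ |
| Path of an isolated follower | $U(t)=h(1-e^{-t})$, so $\dot U=h-U$ |
| Small parameters | $\nu=\sqrt\varepsilon$, $\ a=\gamma/20$ |

We use the following relations throughout:
$$D^{-1/2}\le\varepsilon=O(D^{-10a}),\quad \bar q\le\varepsilon^2,\quad \varepsilon\sqrt m=C_0\bar q\sqrt D,\quad \varepsilon\sqrt D=C_0Q\sqrt m,\quad \varepsilon^2/\bar q=C_0^2Q.$$
All time intervals have bounded length, so $\dot U=\Theta(h)$ on them.

**Lemma 1 (Random Structure).** Whp:

1. For all $t\ge0$, the vectors
$$e^{-t\mathbf K_{HH}}\mathbf 1-e^{-t}\mathbf 1,\qquad e^{-t\mathbf K_{HH}}\mathbf q,\qquad \mathbf K_{SH}e^{-t\mathbf K_{HH}}\mathbf 1,\qquad \frac{e^{-t\mathbf K}\mathbf y-e^{-t}\mathbf y}{\|\mathbf y\|_\infty}$$
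have all entries at most $\varepsilon\ell$ in absolute value.
2. $\|\mathbf q\|_\infty\le\bar q\ell$, and $|q_d|\ge\bar q/\ell$ for all but $o(D)$ followers.
3. $\|\mathbf K_{SH}\,\mathrm{sign}(\mathbf q)-\sqrt{2/\pi}\,Q\mathbf 1\|=o(Q\sqrt m)$.

*Proof.* **Item 1.** Multiply the $\mathbf x_d$ by independent random signs. This preserves their law and the event (2). Put $\mathbf J=\mathbf K_{HH}-\mathbf I$, and condition on the data before the signs were applied. For $j\ge1$, every entry of
$$\mathbf J^j\mathbf 1,\qquad \mathbf J^{j-1}\mathbf q,\qquad \mathbf K_{SH}\mathbf J^{j-1}\mathbf 1,\qquad (\mathbf K-\mathbf I)^j\mathbf y/\|\mathbf y\|_\infty$$
is, up to sign, a sum of independent signs whose coefficient vector has norm at most $\varepsilon^j$. Hoeffding's inequality and a union bound make all these entries at most $\varepsilon\ell$ for $j\le D$. Cauchy–Schwarz does the same for $j>D$. Now expand $e^{-t(\mathbf I+\mathbf J)}=e^{-t}\sum_j(-t\mathbf J)^j/j!$, and likewise $e^{-t\mathbf K}$.

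**Item 2.** Condition on the leaders, and let $\mathbf s=\sum_{i\in S}\mathbf x_i$. Then $\|\mathbf s\|^2=(1\pm\varepsilon)m$. The variables $q_d/\bar q=\mathbf x_d\cdot\mathbf s/\bar q$ have sub-Gaussian tails and bounded densities. Apply a union bound for the first claim and Markov's inequality for the second.

**Item 3.** Given the leaders, entry $i$ is the sum of the independent terms $(\mathbf x_i\cdot\mathbf x_d)\,\mathrm{sign}(\mathbf s\cdot\mathbf x_d)$ over $d\in H$. Each term has second moment $1/M$ and mean
$$(1+o(1))\sqrt{\tfrac2{\pi M}}\ \frac{\mathbf x_i\cdot\mathbf s}{\|\mathbf s\|}.$$
The vector $(\mathbf x_i\cdot\mathbf s)_{i\in S}=\mathbf K_{SS}\mathbf 1$ is within $\varepsilon\sqrt m$ of $\mathbf 1$. The variances of the entries sum to at most $mD/M=o(Q^2m)$, since $m\le D^{1-\gamma}$. Chebyshev's inequality finishes the proof. $\square$

From now on we assume these conclusions. Several proofs assume an inequality up to some time and derive a strictly stronger one. By continuity, the inequality then holds on the whole interval.

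## 10 The Linear Phase

We compare the followers with a linear system in which every leader exerts the same push $P(t)=(P^u,P^v)$. Here $P$ is any piecewise continuous function, and it may depend on the data. Define
$$\dot{\bar{\mathbf u}}=\mathbf K_{HH}(h\mathbf 1-\bar{\mathbf u})+P^u\mathbf q,\quad\bar{\mathbf u}(0)=0,\qquad c(t)=\int_0^te^{U(t)-U(s)}P^v(s)\,ds.$$
The predicted state of the followers is $(\bar{\mathbf u},c\,\mathbf q)$. Set
$$\Delta=\mathbf Z_H-(\bar{\mathbf u},c\,\mathbf q),\qquad\delta=\frac{\|\Delta\|}{\varepsilon\sqrt m},\qquad\zeta=\frac{\|\Phi_S-\mathbf 1P^T\|}{\sqrt m},\qquad\Gamma(t)=\sup_{s\le t}\big(|c(s)|+\delta(s)\big).$$
Thus $\delta$ measures how far the followers are from the prediction, and $\zeta$ measures how far the leaders' pushes are from $P$. Note that $\|\mathbf q\|\le\varepsilon\sqrt m$.

**Lemma 2 (Linear Phase).** Let $t=O(1)$. Suppose that $\|P\|\le5h$ and $|c|\le\nu/\bar q$ on $[0,t]$. Then, for every $t'\le t$,
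$$\delta(t)\le\tilde O(1)\Big[e^{U(t)-U(t')}\delta(t')+\int_{t'}^te^{U(t)-U(s)}\big(\nu|c(s)|+\zeta(s)\big)\,ds\Big]. \tag{6}$$
Moreover, at time $t$,
$$\|\mathbf K_{SH}\Phi_H\|=\tilde O(\varepsilon+\varepsilon^2\Gamma)\sqrt m,\qquad\|\Phi_S\|=\tilde O(1+\varepsilon^2\Gamma)\sqrt m, \tag{7}$$
and every follower satisfies
$$|u_d-U|+|r_d-\dot U|\le O(\|\Delta_d\|)+o(1). \tag{8}$$

*Proof.* **Step 1: The prediction, entry by entry.** We have
$$h\mathbf 1-\bar{\mathbf u}(t)=he^{-t\mathbf K_{HH}}\mathbf 1-\int_0^te^{-(t-s)\mathbf K_{HH}}\mathbf q\,P^u(s)\,ds.$$
Lemma 1 gives $\bar u_d=U+\tilde O(\varepsilon)$ and $\|\mathbf K_{SH}(h\mathbf 1-\bar{\mathbf u})\|=\tilde O(\varepsilon\sqrt m)$. Also, $\bar v_d:=cq_d$ satisfies $|\bar v_d|\le\nu\ell$.

**Step 2: One follower's push.** Let $\chi_d$ be the indicator of $u_d\le-1$. The term involving $\psi$ vanishes unless $\chi_d=1$. Since $\bar u_d\ge U-\frac12$, we have $\chi_d\le2\|\Delta_d\|/(1+U)$. Since $\log\cosh$ is 1-Lipschitz,
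$$|r_d-(h-\bar u_d)|\le3\|\Delta_d\|+\bar v_d^2.$$
This proves (8), and it gives $|r_d|\le\dot U+1+3\|\Delta_d\|$.

The push $\Phi_d$ differs from $r_d(1,\tanh v_d)$ by at most
$$|r_d|\chi_d=O\Big(1+\frac{\dot U}{1+U}\Big)\|\Delta_d\|.$$
For the second coordinate, write
$$r_d\tanh v_d-\dot U\bar v_d=\big(r_d-(h-\bar u_d)\big)\tanh v_d+(U-\bar u_d)\tanh v_d+\dot U(\tanh v_d-\bar v_d).$$
The three terms are bounded, respectively, by
$$3\|\Delta_d\|+\bar v_d^2,\qquad\tilde O(\varepsilon)(|\bar v_d|+\|\Delta_d\|),\qquad\dot U(\|\Delta_d\|+|\bar v_d|^3).$$
Therefore $\Phi_H=(h\mathbf 1-\bar{\mathbf u},\ \dot Uc\,\mathbf q)+E$, where
$$\|E\|\le L\|\Delta\|+\tilde O(\nu)|c|\,\varepsilon\sqrt m,\qquad L=\dot U+O\Big(1+\frac{\dot U}{1+U}\Big).$$

**Step 3: Integrate.** Subtracting the equations gives
$$\dot\Delta=\mathbf K_{HH}E+\big(\mathbf 0,\ \dot Uc\,(\mathbf K_{HH}-\mathbf I)\mathbf q\big)+\mathbf K_{HS}(\Phi_S-\mathbf 1P^T).$$
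Hence $\dot\delta\le(1+\varepsilon)L\delta+\tilde O(\nu)|c|+\zeta$. Also,
$$\int_s^t(1+\varepsilon)L\le U(t)-U(s)+O(\log\ell).$$
Gronwall's inequality yields (6).

**Step 4: The leaders.** The formula for $\Phi_H$ and Step 1 give the first bound in (7). Since $\mathbf K_{SS}$ is positive semidefinite and $\|\mathbf g_i\|\le2$,
$$\tfrac12\tfrac d{dt}\|\mathbf e_S\|^2=-\langle\Phi_S,\ \mathbf K_{SS}\Phi_S+\mathbf K_{SH}\Phi_H\rangle\le2\|\mathbf e_S\|\,\|\mathbf K_{SH}\Phi_H\|.$$
Integrating from $\|\mathbf e_S(0)\|=O(h\sqrt m)$ gives the second bound. $\square$

## 11 Amplification and Return

**Definition 2 (Seeded).** Let $0<b<1$ be a constant. The flow is *seeded with margin $b$* if there are a time $t_0$ and a push $P$, with $\|P\|\le5h$ and $P=0$ after $t_0$, such that
$$\Gamma(t_0)\le D^{2a},\qquad|c(t_0)|\ge D^{a/2},\qquad\delta(t_0)\le1,\qquad U(t_0)+\log\frac1{\bar q|c(t_0)|}\le(1-b)h.$$

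The last condition ensures that the followers still have error of order $h$ when their $v$-coordinates reach order one.

**Lemma 3 (Return).** If the flow is seeded with margin $b$, then all but $o(m)$ leaders satisfy $\max_{t\le T}|e_i(t)|=\Omega(hQ)$. Both $T$ and the implied constant depend only on $b$.

*Proof.* **Step 1: Grow the seed.** After $t_0$, we have $c(t)=e^{U(t)-U(t_0)}c(t_0)$. Let $t_1>t_0$ be the time at which $|c|=\nu/\bar q$, and put $\Lambda=\log(1/\nu)$. By Definition 2, this time exists, and
$$\dot U(t_1)=h-U(t_1)\ge\Lambda+bh,\qquad t_1\le\log(1/b).$$
While $\delta\le|c|$ on $[t_0,t_1]$, the bound (7) gives $\zeta=\tilde O(1+\varepsilon^2|c|)=\tilde O(D^{-a/2})|c|$. Then (6), started at $t_0$, gives $\delta=\tilde O(D^{-a/2})|c|$. So this estimate holds up to $t_1$. In particular $\Gamma(t_1)=O(\nu/\bar q)$, and
$$\|\Delta(t_1)\|=\tilde O(D^{-a/2})\,\nu\sqrt D,\qquad\int_0^{t_1}\|\mathbf K_{SH}\Phi_H\|=\tilde O(\varepsilon+\nu Q)\sqrt m=o(Q\sqrt m). \tag{9}$$

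**Step 2: Select the good followers.** Call a follower *good* if
$$|q_d|\ge\bar q/\ell,\qquad\|\Delta_d(t_1)\|\le\nu/(4\ell),\qquad N_d\le\nu/(4\ell).$$
By Lemma 1.2, (9) and (4), respectively, each condition excludes $o(D)$ followers.

Fix a good follower, and let $s_d=\mathrm{sign}(c(t_1)q_d)$. Put $t_2=t_1+\log(4/b)$. By (8),
$$u_d(t_1)=U(t_1)+o(1),\qquad r_d(t_1)=\dot U(t_1)+o(1).$$
By (3), $r_d>0$ on $[t_1,t_2]$. Since $\partial_uf_\theta>0$, it follows that $u_d\ge-o(1)$ there. So the term involving $\psi$ vanishes on this interval.

**Step 3: Solve for a good follower.** Set $\tau(t)=\int_{t_1}^tr_d$ and $w=s_dv_d$. Then
$$u_d=U(t_1)+\tau+o(1),\qquad\dot w=\dot\tau\tanh w+s_dF_d^v.$$
Because $\dot\tau>0$ and $\tanh$ is increasing, $w$ lies between the unforced solutions $w_\pm$ started at $w(t_1)\pm N_d$. Both starting values lie in $[\nu/(2\ell),\,2\nu\ell]$, and $\sinh w_\pm=e^\tau\sinh w_\pm(t_1)$. Writing $x_+=\max(x,0)$, we get
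$$w=(\tau-\Lambda)_++O(\log\ell),$$
$$\dot\tau=h-u_d-\log\cosh w=\dot U(t_1)-\tau-(\tau-\Lambda)_++O(\log\ell).$$

Let $\bar\tau$ solve the last equation without its error term, with $\bar\tau(t_1)=0$. It is the same for all followers, and $\tau=\bar\tau+O(\log\ell)$. It increases toward $\frac12(\dot U(t_1)+\Lambda)$, and its distance from this limit is at most $he^{-(t-t_1)}$. Hence
$$\omega:=\bar\tau(t_2)-\Lambda\in[bh/4,\,h].$$
The total push of a good follower over $[t_1,t_2]$ is therefore $(\bar\tau(t_2),\,s_d\omega)+O(\log\ell)$.

Every point has $|e_d|=O(h+N_d)$, by (3). By (4), the squared total pushes of the $o(D)$ other followers sum to $o(h^2D)$. So, in Frobenius norm,
$$\int_{t_1}^{t_2}\Phi_H=\big(\bar\tau(t_2)\mathbf 1,\ \pm\omega\,\mathrm{sign}(\mathbf q)\big)+o(h\sqrt D), \tag{10}$$
where $\pm$ is the sign of $c(t_1)$.

**Step 4: Return to the leaders.** We have
$$\mathbf Z_S(t_2)=\mathbf Z_S(0)+\int_0^{t_2}\Phi_S+(\mathbf K_{SS}-\mathbf I)\int_0^{t_2}\Phi_S+\int_0^{t_2}\mathbf K_{SH}\Phi_H.$$
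By (3) and (4), $\|\Phi_S\|=O(hQ\sqrt m)$, so the third term is $o(hQ\sqrt m)$. By (9), (10) and Lemma 1, the fourth term is
$$\big(\mathbf 0,\ \pm\sqrt{2/\pi}\,\omega Q\,\mathbf 1\big)+o(hQ\sqrt m).$$
Thus all but $o(m)$ leaders satisfy
$$\mathbf z_i(t_2)=\int_0^{t_2}\Phi_i+\big(0,\ \pm\sqrt{2/\pi}\,\omega Q\big)+o(hQ).$$
Let $e_i^*=\max_{t\le t_2}|e_i(t)|$. Then $\|\Phi_i\|\le2e_i^*$ and $e_i^*\ge h-o(1)$. Since $f_\theta(u,v)\ge u+|v|-1$,
$$e_i^*\ge e_i(t_2)\ge\sqrt{2/\pi}\,\omega Q-o(hQ)-4t_2e_i^*-2h-1.$$
Rearranging gives $e_i^*=\Omega(hQ)$. We may take $T=\log(4/b^2)$. $\square$

## 12 One Log-Sum-Exp Unit

*Proof of Theorem 2.1.* The upper bound follows from Theorem 1.1.

For the lower bound, set $u=(z_1+z_2)/2$ and $v=(z_1-z_2)/2$. The readout becomes $f_\theta$ with $\theta=0$, and these coordinates follow its gradient flow at half speed. We rescale time accordingly. Here $S=\{1\}$ and $h=4\ell$.

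Given the data, $\mathbf u(0)$ and $\mathbf v(0)$ have law $\mathcal N(0,\sigma^2\mathbf K)$, where $\sigma=D^{-4}/\sqrt2$. So whp $\|\mathbf Z(0)\|=O(\sigma\sqrt D)$ and $\delta(0)=O(D^{-3})$.

Define $t_*$ and $t_0$ by $U(t_*)=\ell$ and $U(t_0)=(2+a)\ell$. Take $P=\Phi_1$ on $[0,t_0]$, so that $\zeta=0$ there. Put
$$p(t)=e^{-U(t)}c(t)=\int_0^te^{-U}r_1\tanh v_1\,ds.$$

**Step 1: The leader's coordinate grows fastest.** Let $\mathbf r^\circ=e^{-t\mathbf K}\mathbf y$. Let $\mathbf v^\circ$ solve
$$\dot{\mathbf v}^\circ=\mathbf K\,\mathrm{diag}(\mathbf r^\circ)\mathbf v^\circ,\qquad\mathbf v^\circ(0)=\mathbf v(0).$$
By Lemma 1.1, the coefficient matrix is $\dot U\,\mathrm{diag}(2,1,\dots,1)+\tilde O(\varepsilon)$ in operator norm. By Duhamel's formula, the solution operator is
$$e^{2U}\big[\mathrm{diag}(1,e^{-U},\dots,e^{-U})+\tilde O(\varepsilon)\big].$$
This operator depends only on the data. So, given the data, $v_1^\circ(t)$ is a centered Gaussian with standard deviation $(1+o(1))\sigma e^{2U(t)}$. By the bound on the Gaussian density and Markov's inequality, whp
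$$D^{-2}/\ell\le|v_1^\circ(t_*)|\le D^{-2}\ell,\qquad\int_0^{t_*}e^{-U}|v_1^\circ|\le D^{-3}\ell.$$

**Step 2: Transfer to the true flow.** The true flow satisfies $\dot{\mathbf u}=\mathbf K\mathbf r$, with $\mathbf r=\mathbf y-\mathbf u-\log\cosh\mathbf v$. While $\|\mathbf v\|\le1/D$, this gives $\|\mathbf r-\mathbf r^\circ\|=O(D^{-2})$, and hence
$$\|\dot{\mathbf v}-\mathbf K\,\mathrm{diag}(\mathbf r^\circ)\mathbf v\|=\tilde O(D^{-2})\|\mathbf v\|.$$
By Gronwall's inequality, on $[0,t_*]$,
$$\|\mathbf v\|=O(\sigma\sqrt De^{2U})=O(D^{-3/2}),\qquad\|\mathbf v-\mathbf v^\circ\|=\tilde O(D^{-3/2})\,\sigma e^{2U}.$$
So the assumption $\|\mathbf v\|\le1/D$ persists up to $t_*$. On $[0,t_*]$ we get $|r_1|\le2h+o(1)$ and $|p|=\tilde O(D^{-3})$. By (6), $\Gamma(t_*)=\tilde O(D^{-2})$.

By the symmetry $v\mapsto-v$, we may assume $v_1(t_*)>0$. Then $\sigma_*:=v_1(t_*)e^{-2U(t_*)}$ is within a factor $2\ell$ of $D^{-4}$.

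**Step 3: The leader saturates.** On $[t_*,t_0]$, continue while
$$|r_1|\le3h,\qquad v_1>0,\qquad\Gamma\le D^{2a}\tanh v_1. \tag{11}$$
These hold strictly at $t_*$. Under (11), Lemma 2 applies, and $\|\Delta\|=\varepsilon\delta=o(1)$. By (8), every follower has $|r_d|=O(h)$. Hence
$$|F_1^v|\le\varepsilon\cdot O(h)\,\|\mathbf v_H\|=\tilde O(\varepsilon^2\Gamma)=o(\tanh v_1).$$
By (7), $\|F_1\|=o(1)$ from time zero onward. So (3) gives $r_1=\Theta(h)$ and $r_1\le2h+o(1)$. Moreover,
$$\tfrac d{dt}\log\sinh v_1=r_1+o(1)>0.$$
Until $v_1$ reaches 1, we have $\dot u_1=2h-u_1+O(1)$, and therefore $r_1=2\dot U+O(1)$. Afterward $v_1$ stays above 1. It follows that
$$\tanh v_1=\Theta\big(\min(1,\sigma_*e^{2U})\big),\qquad\dot p=\Theta\big(\min(e^{-U},\sigma_*e^U)\big)\,\dot U. \tag{12}$$
Integrating gives $\sup_{s\le t}|p(s)|=\tilde O(\min(D^{-4}e^{U(t)},D^{-2}))$. By (6),
$$\delta=\tilde O\Big(e^U\big(D^{-3}+\nu\sup_{s\le t}|p(s)|\big)\Big).$$
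Since $D\le e^U\le D^{2+a}$, we obtain
$$\Gamma=\tilde O\big(\min(D^{-4}e^{2U},D^a)\big)=\tilde O(D^a)\tanh v_1.$$
Thus (11) persists up to $t_0$.

**Step 4: The flow is seeded.** By (12), $p(t_0)=\Theta(\sqrt{\sigma_*})$, so $c(t_0)=D^{a+o(1)}$. Also $\Gamma(t_0)=\tilde O(D^a)$, and $\delta(t_0)=\tilde O(D^{a-1}+\nu D^a)=o(1)$. Finally, $\bar q\ge1/D$ gives
$$U(t_0)+\log\frac1{\bar q\,c(t_0)}\le(3+o(1))\ell\le\tfrac45h.$$
Lemma 3 applies with $b=\frac15$ and $m=1$. $\square$

## 13 Many Points

Here the leaders move toward negative $u$ and meet the bump $\psi$ almost at once. The seed is planted early, which gives the exact exponent in Theorem 2.3.

*Proof of Theorem 2.2.* Let $\hat{\mathbf z}=(\hat u,\hat v)$ be the path of an isolated point with target $-h$, started at the origin. Define $t_0$ by $U(t_0)=a\ell$, and take $P=\dot{\hat{\mathbf z}}$ on $[0,t_0]$. Then $\|P\|\le2h$.

Since $\bar q\le D^{-\gamma}$, we have $h\ge\gamma\ell=20a\ell$. So $\dot U\ge0.95h$ on $[0,t_0]$, and $ht_0\le2a\ell$.

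**Step 1: The size of the seed.** Use the time $\tau=\int|\hat e|\,dt$, where $\hat e>0$ is the isolated point's error. On $[0,t_0]$ we have $\frac12\le d\tau/dU\le2$.

The curve $d\hat{\mathbf z}/d\tau=-\nabla f_\theta(\hat{\mathbf z})$ does not depend on $D$. Along it, $\hat u$ decreases at speed at least $0.9$, and
$$\frac{d\hat v}{d\tau}=-\tanh\hat v-\theta\psi(\hat u)\cos\hat v.$$
So $\hat v$ stays in $[-1,0]$. It is not identically zero, because $\hat u$ crosses the support of $\psi$. Integration by parts gives
$$c(t)=\hat v(t)+e^{U(t)}\int_0^te^{-U}\hat v\,\dot U\,ds.$$
Both terms are nonpositive. Hence $|c(t)|\le e^{U(t)}$, and
$$|c(t_0)|\ge\tfrac12D^a\int_0^{a\ell/2}e^{-2\tau}|\hat v|\,d\tau=\Omega(D^a).$$

**Step 2: The leaders track the isolated point.** Let $n=\|\mathbf Z_S-\mathbf 1\hat{\mathbf z}^T\|/\sqrt m$. The bounds on the gradient and Hessian of $f_\theta$ give
$$\zeta\le\big(3+(1+2\theta)h\big)n\le2hn.$$
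While $\delta\le1$, we have $\Gamma\le2D^a$, and (7) gives
$$\dot n\le(1+\varepsilon)\zeta+\varepsilon\|P\|+\|\mathbf K_{SH}\Phi_H\|/\sqrt m\le3hn+\tilde O(\varepsilon).$$
Since $n(0)=O(1/D)$, we get $\zeta=\tilde O(\varepsilon D^{6a})=\tilde O(D^{-4a})$. Since $\delta(0)=O(D^{-1/2})$, the bound (6) gives
$$\delta=\tilde O\big(D^a(D^{-1/2}+\nu+D^{-4a})\big)=o(1).$$
So $\delta\le1$ persists up to $t_0$.

**Step 3: The flow is seeded.** The first three conditions of Definition 2 now hold. For the last,
$$U(t_0)+\log\frac1{\bar q|c(t_0)|}=\log\sqrt{M/m}+O(1)\le\frac h{1+\iota}+O(1).$$
Apply Lemma 3 with $b=\iota/(2+2\iota)$. $\square$

When $M=o(D^2)$, take $h=2\ell$ and let $m$ be a small constant multiple of $D^2/M$. Then $\Omega(D^2/M)$ errors double. By Theorem 1.1, this count is optimal when the initial errors are comparable.

## 14 The Critical Exponent and the Coupling Hypothesis

*Proof of Theorem 2.3.* The positive statement follows from Theorem 1.1 if $\mu>2$, and from Theorem 1.2 if $\mu>1+\beta$.

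For the negative statement, apply Theorem 2.2 with
$$\gamma=\mu-1,\qquad m=\lfloor D^{2-2\phi}/M\rfloor,\qquad h=(1+\iota)\log\sqrt{M/m},\qquad\mathbf W_0=\mathbf 0.$$
Since $\phi<1-\mu/2$, we have $m\to\infty$. The growth factor is $\Omega(D/\sqrt{Mm})=\Omega(D^\phi)$. With $Y=h$,
$$B\le\frac{(1+2\theta)(1+\iota)}{(1-\theta)^2}\,\big(\mu-1+\phi+o(1)\big)\log D.$$
Because $\mu-1+\phi<\beta$, small constants $\theta$ and $\iota$ make this at most $\beta\log D$. $\square$

*Proof of Theorem 2.4.* By (1), $|e_1(t)|\le|e_1(0)|+\int_0^t|\xi_1|$. So Theorem 2.1 forces $|\xi_1|=\Omega(\ell D/\sqrt M)$ at some time. By (4), the hypothesized bound is $O(\ell\sqrt{D/M})$ at all times. $\square$

No larger violation is possible, since $|\xi_d|\le\varepsilon\sqrt{\alpha_d}\,\|\Phi\|$, which is $C_0\sqrt D$ times the hypothesized bound.

# Part III: Conclusions

## 15 Discussion

**Why the Random Walk Fails.** The heuristic treats the pushes as independent of the inner products that multiply them. Training creates dependence between the two, and curvature can magnify it by about $e^B$. In our examples this happens although the rate matrix $(\mathbf G^T\mathbf G)\odot\mathbf K$ stays well conditioned and the total error decays exponentially.

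**Scope and Limitations.**

- The theorems concern gradient flow. The growth in Part II occurs in bounded time, so it also occurs for gradient descent with sufficiently small steps.
- The lower bounds use small initial weights. Replacing $f_3(\mathbf z)$ by $sf_3(\mathbf z/s)$, and multiplying weights and targets by $s$, preserves the dynamics, the sensitivities and $B$. This allows unit-variance initialization in Theorem 2.1, at the price of polynomially large targets.
- We refute the coupling hypothesis for arbitrary readouts. Our examples do not refute its version for random readouts.
- The per-point law is additive. It does not describe relative errors once a point is almost fitted.

## 16 Open Problems

1. **Larger Initialization.** What is the critical exponent when the initial weights have unit variance, the curvature is constant, and the targets are of order $\log D$?
2. **Logistic Loss.** Margins grow without bound under logistic loss. Can this growth replace the logarithmic targets in Part II?
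3. **Large Steps.** Does Theorem 1.2 hold for every step size that keeps the total error decreasing?

## 17 Conclusion

For steep readouts on random data, linear width makes the total error decay exponentially. Guaranteeing that every point decays at its own rate takes width $D^{1+\min(\beta,1)+o(1)}$ when $B\le\beta\log D$. The quadratic width in Edmonds's analysis therefore suffices for the whole trajectory, and it cannot be lowered for general readouts and targets.

## References

- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.
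- Y. Chen and E. J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Communications on Pure and Applied Mathematics*, 70(5), 2017.
- L. Dana, L. Pillaud-Vivien, and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025. arXiv:2502.16977.
- J. Edmonds. Gradient descent from logarithmic time to NP-complete via data independence and sensitive activations. Corrected version, October 2026.
- S. Frei, G. Vardi, P. L. Bartlett, N. Srebro, and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.
- Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.
- C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20, 2020.
- E. Rosenfeld and A. Risteski. Outliers with opposing signals have an outsized effect on neural network optimization. *ICLR*, 2024.
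- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
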